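# On the Minimax Regret of Combining Coordinatewise Estimators of Normal Means, and Implications

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider $n$ independent normal observations with unknown means and known variance $\sigma^2$, under squared error loss. We are given $M$ estimators that act coordinatewise. Their scalar rules are arbitrary measurable functions and may change from one coordinate to the next. We ask how closely a single estimator can approach the smallest of the $M$ risks, uniformly over all means. For $2\le M\le 2^n$, the worst-case minimax regret is of exact order
$$\sigma^2(\log M)\,L\,(\log L)^2,\qquad L=2+\log(n/\log_2M).$$
It is attained by a quadratic program, without splitting the data.

Convexity cannot replace the coordinatewise structure. For a large symmetric matrix with $n$ free entries, combining zero with one suitably tuned nuclear norm penalized estimator costs at least a multiple of $\sigma^2n^{1/16}$.

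As an application, the unknown size and decay rate of a hyperrectangle constraint in orthogonal series regression can be dispensed with at a polylogarithmic price.

*AMS subject classifications:* Primary 62C20; secondary 62G08.

*Key words:* Minimax regret, aggregation, nonlinear shrinkage, soft thresholding, oracle inequality, orthogonal series estimation.

## 1 Introduction

Let
$$y\sim N(\theta,\sigma^2I_n),\qquad \theta\in\mathbb R^n, \tag{1}$$
with known $\sigma>0$, and let $R(\delta,\theta)=E\|\delta(y)-\theta\|^2$ be the risk of an estimator $\delta$.

For a single mean in a bounded interval, Droge (2002) determined the linear and soft threshold rules with the smallest maximal regret against the ideal linear shrinker. Applied to each coordinate, they give curve estimators for hyperrectangles $|\theta_i|\le ci^{-\alpha}$. His examples show that the risk depends heavily on $c$, $\alpha$ and the type of rule, and he leaves the choice of $\alpha$ unresolved. This leads to a second regret problem: how much must be lost by not knowing which of several coordinatewise estimators is best?

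For affine candidates the price is of order $\sigma^2\log M$. Leung & Barron (2006) proved this for projections, Dalalyan & Salmon (2012) for further affine families, and Bellec (2018) for all affine estimators of bounded operator norm; see also Peng (2026).

Less is known for nonlinear candidates. Donoho & Johnstone (1995) chose a common soft threshold by Stein's (1981) unbiased risk estimate, with a regret bound of order $\sqrt n$ up to logarithms. Jiang & Zhang (2013) obtained ratio optimality for that problem with sparse means. Bellec & Zhang (2021) treated selection among Lipschitz estimators, with a remainder that may grow as a power of $n$.

Polylogarithmic remainders appear in empirical Bayes theory, under conditions on the size of the means (Jiang & Zhang, 1999+10 is cited below as 2009; Polyanskiy & Wu, 2021; Chen & Wu, 2026). There the competitor applies the same function to every coordinate, which excludes the estimators designed for hyperrectangles.

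Section 2 determines the order of the price for arbitrary coordinatewise rules, with no condition on the rules or the means. It is polylogarithmic in $n$, but exceeds the affine price even for separable convex penalties. For nonseparable convex penalties it can be polynomial in $n$. Section 3 returns to nonparametric regression, and the Appendix contains the proofs. The letter $C$ denotes positive absolute constants, which may change from line to line.

## 2 Minimax regret combination

### 2.1 Coordinatewise estimators and their regret

An estimator $\delta_j$ is *coordinatewise* if
$$\delta_j(y)=(\delta_{j1}(y_1),\ldots,\delta_{jn}(y_n))$$
for measurable functions $\delta_{ji}:\mathbb R\to\mathbb R$. Examples are diagonal linear shrinkers, soft and hard thresholding with coordinate dependent thresholds, projections onto hyperrectangles, and Bayes estimators for product priors.

The minimax regret of a finite class $\mathcal D$ of estimators is
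$$V(\mathcal D)=\inf_\delta\ \sup_{\theta\in\mathbb R^n}\Big\{R(\delta,\theta)-\min_{\delta'\in\mathcal D}R(\delta',\theta)\Big\}, \tag{2}$$
where the infimum extends over all estimators. Let $V_n(M)$ be the supremum of $V(\mathcal D)$ over classes of at most $M$ coordinatewise estimators.

Let $V_n^{\rm cvx}(M)$ be the same supremum when every $\delta_{ji}$ is nondecreasing and 1-Lipschitz. These are the least squares estimators with a separable convex penalty.

### 2.2 The combined estimator

We describe the method for $\sigma=1$; in general it is applied to $y/\sigma$. Stein's risk estimate involves the derivatives $\delta_{ji}'$, which may be very irregular or may not exist. We replace differentiation by a convolution.

For $a\ge4$, let $k_a$ be the real function with Fourier transform
$$\hat k_a(\omega)=\int e^{-i\omega x}k_a(x)\,dx=i\omega\,\big[1-\exp\{-a^2\operatorname{sech}(\omega/a)\}\big]. \tag{3}$$
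Convolution with $k_a$ is nearly unbiased for the Stein term. Its second moment is controlled by that of the function itself, wherever the mean lies.

**Lemma 1.** *Let $a\ge 4$, $\theta\in\mathbb R$, $z\sim N(0,1)$ and $y=\theta+z$. For every measurable $g$ with $|g|\le a$,*

*(i)* $|k_a*g|\le Ca^2(\log a)^{3/2}$;

*(ii)* $|E(k_a*g)(y)-E\,zg(y)|\le Ca^2e^{-a^2/2}$;

*(iii)* $E\{(k_a*g)(y)\}^2\le Ca^2(\log a)^2\{Eg(y)^2+a^2e^{-a^2/8}\}$.

Let $\delta_1,\ldots,\delta_M$ be coordinatewise estimators, with positive weights $\pi_j$ summing to one. Fix $L\ge2$ and put $a=3\sqrt L$ and $\beta=C_1a^2(\log a)^2$, where $C_1$ is a sufficiently large absolute constant. Define
$$\gamma_{ji}(t)=\max\{-a/2,\min\{a/2,\ \delta_{ji}(t)-t\}\},$$
$$\gamma_j=(\gamma_{ji}(y_i))_{i\le n},\qquad D_j=\sum_{i=1}^n(k_a*\gamma_{ji})(y_i).$$
For a probability vector $w$ write $\gamma_w=\sum_jw_j\gamma_j$. Let $\hat w$ minimize
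$$H(w)=\tfrac12\|\gamma_w\|^2+\sum_jw_j\big\{\tfrac12\|\gamma_j\|^2+2D_j+\beta\log(1/\pi_j)\big\}, \tag{4}$$
and set
$$\hat\delta=y+\gamma_{\hat w}. \tag{5}$$
The vector $\gamma_{\hat w}$ is unique by strict convexity. Criterion (4) is the $Q$-aggregation criterion of Rigollet (2012) and Dai et al. (2012), in the form used by Bellec (2018), with $D_j$ in place of the trace term.

### 2.3 The order of the minimax regret

**Theorem 1.** *For arbitrary coordinatewise estimators $\delta_1,\ldots,\delta_M$, all $L\ge2$ and all $\theta\in\mathbb R^n$, the estimator (5) satisfies*
$$R(\hat\delta,\theta)\le\min_j\Big\{R(\delta_j,\theta)+C\sigma^2L(\log L)^2\log\frac1{\pi_j}\Big\}+C\sigma^2ne^{-L}.$$

Both $L$ and $(\log L)^2$ are necessary.

**Theorem 2.** *Let $2\le M\le2^n$ and $L=2+\log(n/\log_2M)$. Then*

*(i)* $\ C^{-1}\sigma^2(\log M)L(\log L)^2\le V_n(M)\le C\sigma^2(\log M)L(\log L)^2$;

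*(ii)* $\ V_n^{\rm cvx}(M)\ge C^{-1}\sigma^2(\log M)L$.

Thus the worst-case price of combining two coordinatewise estimators is of order $\sigma^2\log n\,(\log\log n)^2$. For $M\ge2^n$ it is of order $n\sigma^2$, by monotonicity in $M$ and because the estimator $y$ has risk $n\sigma^2$.

Linear shrinkers, soft thresholding and projections are all least squares estimators with a convex penalty. One might therefore expect convexity alone to yield a polylogarithmic price. It does not.

Identify $\mathbb R^n$, $n=d(d+1)/2$, with the real symmetric $d\times d$ matrices under the inner product $\langle A,B\rangle=\frac12\operatorname{tr}(AB)$. Let $S_t(y)$ be obtained by soft thresholding the eigenvalues of $y$ at level $t$. This is the least squares estimator with a nuclear norm penalty.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for $t=\sigma(2\sqrt d-c_0)$ and all sufficiently large $d$,*
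$$V(\{0,S_t\})\ge C^{-1}\sigma^2n^{1/16}.$$
*This remains true if the supremum in (2) is restricted to matrices of rank at most one.*

### 2.4 Discussion

The two logarithmic factors have different origins. Gaussian noise hides frequencies beyond order $\sqrt L$, up to an error $e^{-L}$ per coordinate, and this accounts for the factor $L$. The factor $(\log L)^2$ comes from deep valleys of the marginal density between two groups of means. In such a valley a perturbation can oscillate locally at frequency $\sqrt L\log L$. This is related to the Markov–Bernstein inequality for the weight $e^{-|x|}$; see Levin & Lubinsky (2001).

Fourier kernels were used for normal mixtures by Zhang (1997). The particular form (3) is needed here to obtain part (iii) of Lemma 1 uniformly in the mean. Our lower bound perturbs a prior, as in Polyanskiy & Wu (2021), and rests on a ratio of the kind bounded by Chen & Wu (2026). The proof of Theorem 3 uses the second moment method for spiked matrices, for which see Perry et al. (2018).

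The results have some limits. All candidates in Theorem 1 must act coordinatewise in the same basis, and $\hat\delta$ averages clipped candidates rather than selecting one. The lower bounds of Theorem 2 use unbounded means. For $V_n^{\rm cvx}(M)$ a gap of $(\log L)^2$ remains, and the exponent $1/16$ is not claimed to be sharp.

## 3 Application to nonparametric regression

Consider observations $f(x_i)+\varepsilon_i$, $i=1,\ldots,n$, with independent $N(0,\sigma^2)$ errors. Fix a basis that is orthonormal on the design points. The empirical coefficients then follow model (1), where $\theta$ is the coefficient vector of $f$. The normalized risk
$$R_n(\hat f,f)=\frac1{n\sigma^2}\sum_iE\{\hat f(x_i)-f(x_i)\}^2$$
equals the risk in (1) divided by $n\sigma^2$.

For $c>0$ and $\alpha\ge0$, let $\mathcal F(c,\alpha)$ be the class defined by $|\theta_i|\le ci^{-\alpha}$, and put $t_i=ci^{-\alpha}/\sigma$. Droge (2002) applies one of the following rules to the $i$th coefficient:

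1. multiplication by $t_i^2/(1+t_i^2)$, the minimax linear rule;
2. multiplication by $1-(1+t_i^2)^{-1/2}$, the minimax regret linear rule;
3. soft thresholding at $\sigma\lambda_S(t_i)$, where the minimax regret threshold $\lambda_S$ is nonincreasing by his Theorem 2;
4. rule 2 if $t_i\le c^*\approx2.42$, and rule 3 otherwise.

Denote the resulting curve estimators by $\hat f^{\,r}_{c,\alpha}$, $r=1,\ldots,4$.

**Corollary 1.** *For $n\ge3$ and known $\sigma$ there is an estimator $\hat f$, not depending on $c$ or $\alpha$, such that for every $f$*
$$R_n(\hat f,f)\le\inf_{r,\ c>0,\ \alpha\ge0}R_n(\hat f^{\,r}_{c,\alpha},f)+C\,\frac{(\log n)^2(\log\log n)^2}{n}. \tag{6}$$

The infimum is taken at the true $f$, and no constraint on $f$ is assumed. Letting $c\to\infty$ in rule 2 shows that the risk of $\hat f$ never exceeds one plus the remainder in (6). So $\hat f$ keeps the bounded risk that led Droge to favour soft thresholding, and it also matches the linear rules when they are better.

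Now subtract the ideal linear risk $n^{-1}\sum_i\theta_i^2/(\sigma^2+\theta_i^2)$ from both sides of (6). Simultaneously for all $(c,\alpha)$, the maximal regret of $\hat f$ over $\mathcal F(c,\alpha)$ exceeds that of the correctly tuned estimator $\hat f^{\,4}_{c,\alpha}$ by at most the remainder.

Already at $f=0$, the tuned estimator has regret at least $\#\{i:t_i\ge1\}/(Cn)$. The price of not knowing $c$ and $\alpha$ is therefore of smaller order whenever the number of coefficient bounds above the noise level grows faster than $(\log n\,\log\log n)^2$.

## Appendix

By scaling we take $\sigma=1$. We write $\phi$ and $\phi_2$ for the $N(0,1)$ and $N(0,2)$ densities.

**Proof of Lemma 1.** Write $k=k_a$ and $\omega=a(s+it)$ with $|t|\le1$. Then
$$\operatorname{Re}\cosh(s+it)=\cosh s\,\cos t\ge\tfrac12\cosh s.$$
Hence $\operatorname{sech}(\omega/a)$ has positive real part and modulus at most $4e^{-|s|}$. Since $|1-e^{-w}|\le\min(2,|w|)$ for $\operatorname{Re}w\ge0$,
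$$|\hat k(\omega)|\le a(1+|s|)\min(2,\,4a^2e^{-|s|}).$$
The function $\hat k$ is analytic in a neighbourhood of this strip. Shifting the contour shows that $e^{vx}k(x)$ has Fourier transform $\hat k(\cdot+iv)$ for $|v|\le a$. By the last bound and Plancherel's theorem,
$$\sup_{|\operatorname{Im}\omega|\le a}|\hat k(\omega)|\le Ca\log a,\qquad \int e^{2a|x|}k(x)^2\,dx\le C(a\log a)^3. \tag{A1}$$

*(i).* The Cauchy–Schwarz inequality and (A1) give $\|k\|_1\le Ca(\log a)^{3/2}$.

*(ii).* The difference equals $\int g(x)r(\theta-x)\,dx$, where $r=k*\phi-\phi'$ and
$$\hat r(\omega)=-i\omega\exp\{-a^2\operatorname{sech}(\omega/a)-\omega^2/2\}.$$
Since $\operatorname{sech}s\ge1-s^2/2$, the quantity $a^2\operatorname{sech}(\omega/a)+\omega^2/2$ is at least $a^2$. It is also at least $\omega^2/2$, and thus at least $a^2/2+\omega^2/4$. Therefore
$$|\hat r|+|\hat r'|\le Ca(1+\omega^2)e^{-a^2/2-\omega^2/4},$$
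and $\|r\|_1\le C(\|\hat r\|_2+\|\hat r'\|_2)\le Cae^{-a^2/2}$.

*(iii).* We have $e^{vx}(k*g)=(e^{v\cdot}k)*(e^{v\cdot}g)$. By (A1), convolution with $k$ has norm at most $Ca\log a$ on each of the spaces $L^2(e^{\pm ax}dx)$.

Fix $x_0$ and split $g$ into its parts on $[x_0,\infty)$ and $(-\infty,x_0)$. For the first part, bound $e^{-a|x-x_0|}$ by $e^{-a(x-x_0)}$, with equality on its support. For the second part use $e^{a(x-x_0)}$. This gives
$$\int(k*g)^2e^{-a|x-x_0|}\,dx\le Ca^2(\log a)^2\int g^2e^{-a|x-x_0|}\,dx.$$
Let $U$ be independent of $z$, with density $\frac a2e^{-a|u|}$. Averaging over $x_0\sim N(\theta,1)$ yields
$$E\{(k*g)(y+U)\}^2\le Ca^2(\log a)^2\,Eg(y+U)^2. \tag{A2}$$

The density of $z+U$ is $\phi(x)Ee^{xU-U^2/2}$. By Jensen's inequality it is at least $e^{-1/a^2}\phi(x)$ everywhere. For $|x|\le a/2$ it is at most $\phi(x)Ee^{xU}\le\frac43\phi(x)$. Moreover,
$$P(|z+U|>a/2)\le2e^{-a^2/4}Ee^{a(z+U)/2}=\tfrac83e^{-a^2/8}.$$
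Using the lower bound on the left of (A2), and the other two bounds on the right, proves (iii). □

**Proof of Theorem 1.** Put $z=y-\theta$ and fix a candidate $l$.

*(a) Clipping.* The $i$th coordinate of $y+\gamma_l$ is the projection of $\delta_{li}(y_i)$ onto $[y_i-a/2,\,y_i+a/2]$. If $|z_i|\le a/2$, this interval contains $\theta_i$ and projection does not increase the loss. Otherwise the new loss is at most $4z_i^2$. Hence
$$E\|z+\gamma_l\|^2\le R(\delta_l,\theta)+Cnae^{-a^2/8}. \tag{A3}$$

*(b) A deterministic inequality.* Let $e_l$ be the $l$th vertex of the simplex. As $H$ is the sum of $\frac12\|\gamma_w\|^2$ and a linear function, optimality of $\hat w$ gives
$$H(\hat w)+\tfrac12\|\gamma_{\hat w}-\gamma_l\|^2\le H(e_l).$$
We also have
$$\sum_jw_j\|\gamma_j\|^2-\|\gamma_w\|^2+\|\gamma_w-\gamma_l\|^2=\sum_jw_j\|\gamma_j-\gamma_l\|^2.$$
Define
$$X_j=2\langle z,\gamma_j-\gamma_l\rangle-2(D_j-D_l)-\tfrac12\|\gamma_j-\gamma_l\|^2.$$
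The two preceding relations imply
$$\begin{aligned}\|z+\gamma_{\hat w}\|^2-\|z+\gamma_l\|^2&\le\beta\log\frac1{\pi_l}+\sum_j\hat w_j\Big(X_j-\beta\log\frac1{\pi_j}\Big)\\&\le\beta\log\frac1{\pi_l}+\beta\log\sum_j\pi_je^{X_j/\beta}.\end{aligned} \tag{A4}$$

*(c) An exponential moment.* The variable $X_j$ is a sum of $n$ independent terms of the form
$$X=2z_ig(y_i)-2(k_a*g)(y_i)-\tfrac12g(y_i)^2,\qquad g=\gamma_{ji}-\gamma_{li},\quad |g|\le a.$$
By Lemma 1 (i), $|X|/\beta\le1+|z_i|/a$ once $C_1$ is large enough. By Lemma 1 (ii),
$$EX\le-\tfrac12Eg(y_i)^2+Ca^2e^{-a^2/2}.$$

We use $e^x\le1+x+x^2e^{|x|}$. On $\{|z_i|\le a\}$ we have $e^{|X|/\beta}\le e^2$ and $X^2\le C\{a^2g^2+(k_a*g)^2\}$. On $\{|z_i|>a\}$ we have
$$(X/\beta)^2e^{|X|/\beta}\le e^{2|X|/\beta}\le e^{2+z_i^2/8},$$
and this event contributes at most $Ce^{-3a^2/8}$ to the expectation. Lemma 1 (iii) now gives
$$Ee^{X/\beta}\le1-\Big\{\frac1{2\beta}-\frac{Ca^2(\log a)^2}{\beta^2}\Big\}Eg(y_i)^2+Ce^{-a^2/8},$$
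with $C$ independent of $C_1$. For large $C_1$ the term in braces is nonnegative. Thus $Ee^{X_j/\beta}\le\exp(Cne^{-a^2/8})$.

Take expectations in (A4), apply Jensen's inequality, and add (A3):
$$R(\hat\delta,\theta)\le R(\delta_l,\theta)+\beta\log(1/\pi_l)+Cn\beta e^{-a^2/8}.$$
Since $a^2=9L$, we have $\beta\le CL(\log L)^2$ and $\beta e^{-a^2/8}\le Ce^{-L}$. □

**Proof of Theorem 2.** The upper bound is Theorem 1 with $\pi_j=1/M$, because $ne^{-L}\le\log_2M$.

For the lower bounds put $m=\lfloor\log_2M\rfloor$ and $N=\lfloor n/m\rfloor$. Then $m$ is of order $\log M$, and $L$ is of order $2+\log N$.

*(a) Reduction to a scalar problem.* Let $p$ be a probability density with finite second moment. Let $h$ satisfy $|h|\le1$ and $\int hp=0$. Put
$$f=p*\phi,\qquad u=\frac{(hp)*\phi}{f},\qquad\chi=\int u^2f,\qquad I=\int(u')^2f,$$
and suppose $\chi>0$. We construct a class $\mathcal D$ of $2^m$ coordinatewise estimators with
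$$V(\mathcal D)\ge\frac m{32}\min(N,1/\chi)\,I. \tag{A5}$$

Let $\varepsilon^2=\frac14\min\{1,1/(N\chi)\}$. Form $m$ blocks of $N$ coordinates and set any remaining means to zero. Draw an independent fair sign $S$ for each block. Given this sign, draw the means of the block independently from $p(1+S\varepsilon h)$.

Let $\mathcal D$ consist of the posterior means given each of the $2^m$ sign vectors. These are coordinatewise. At every $\theta$, the smallest risk in $\mathcal D$ is at most the risk of the member with the correct signs. Comparison with the Bayes risk therefore gives $V(\mathcal D)\ge m\Delta$, where, for one block,
$$\Delta=E\|E(\theta\mid y,S)-E(\theta\mid y)\|^2.$$

Given $S=\pm1$, the block has density $F_\pm=\prod_{i\le N}f(y_i)\{1\pm\varepsilon u(y_i)\}$ and posterior mean $y+\nabla\log F_\pm$. Consequently,
$$\Delta=\frac12\int\frac{F_+F_-}{F_++F_-}\Big\|\nabla\log\frac{F_+}{F_-}\Big\|^2\ge\varepsilon^2\int\min(F_+,F_-)\sum_{i\le N}u'(y_i)^2.$$
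Here we used $\partial_i\log(F_+/F_-)=2\varepsilon u'/(1-\varepsilon^2u^2)$ and $|u|\le1$.

In the $i$th summand, bound $1\pm\varepsilon u(y_i)$ below by $\frac12$. Let $G_\pm$ be the products over the other $N-1$ coordinates. The Cauchy–Schwarz inequality and $\sqrt{1-x}\ge1-x$ give
$$\int\min(G_+,G_-)\ge\tfrac12\Big(\int\sqrt{G_+G_-}\Big)^2\ge\tfrac12(1-\varepsilon^2\chi)^{2(N-1)}\ge\tfrac14.$$
Hence $\Delta\ge\varepsilon^2NI/8$, which proves (A5).

*(b) The lower bound in (i).* Let $s\ge s_0$, where $s_0$ is a large absolute constant, and let $K=\lceil s^2\rceil$. Take for $p$ the equal mixture of $N(\pm8s,1)$, so that
$$p(\theta)=e^{-32s^2}\phi(\theta)\cosh(8s\theta),\qquad f(y)=e^{-16s^2}\phi_2(y)\cosh(4sy).$$
Consider the real odd polynomial
$$q(x)=\frac1{2i}\Big\{\prod_{j=1}^K\Big(1+\frac{ix}j\Big)-\prod_{j=1}^K\Big(1-\frac{ix}j\Big)\Big\}.$$
For real $x$ we have $q(x)=\rho(x)\sin\xi(x)$, where
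$$1\le\rho(x)^2=\prod_{j\le K}\Big(1+\frac{x^2}{j^2}\Big)\le e^{\pi|x|},\qquad \xi(x)=\sum_{j\le K}\arctan\frac xj. \tag{A6}$$
The upper bound follows from the product formula for $\sinh$.

For complex $w$, $|q(w)|$ is at most $\prod_{j\le K}(1+|w|/j)$. This product is the coefficient of $t^K$ in $(1-t)^{-|w|-1}$. Evaluating the series at $t=\frac12$ gives $|q(w)|\le2^{K+1}e^{|w|}$.

With $Z\sim N(0,1)$, define the real odd polynomial
$$\tilde q(\theta)=E\,q\big(s(2\theta+i\sqrt2Z)\big).$$
The last bound shows that $|\tilde q(\theta)|\le2^{K+3}e^{s^2}\cosh(8s\theta)$. We may therefore take
$$h(\theta)=\frac{\tilde q(\theta)}{2^{K+3}e^{s^2}\cosh(8s\theta)}.$$

Under a standard normal prior, $2\theta$ given $y$ is $N(y,2)$. Also, $EP(y+\sqrt2Z'+i\sqrt2Z)=P(y)$ for every polynomial $P$ and independent standard normal $Z,Z'$. Hence $\{(\tilde q\phi)*\phi\}(y)=q(sy)\phi_2(y)$, and
$$u(y)=\kappa\,v(sy),\qquad v(x)=\frac{q(x)}{\cosh4x},\qquad\kappa=2^{-K-3}e^{-17s^2}.$$

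Since $\pi<4$, (A6) gives
$$\chi\le C\kappa^2e^{-16s^2}s^{-1}.$$
Restricting the integral for $I$ to $0\le y\le1/s$ gives
$$I\ge C^{-1}\kappa^2e^{-16s^2}\,s\int_0^1v'(x)^2\,dx.$$

The phase $\xi$ increases from $\xi(0)=0$ to $\xi(1)\ge\frac\pi4\log K$. At the points of $[0,1]$ where $\xi=\pi/2,3\pi/2,\ldots$, the function $v$ alternates in sign and has modulus at least $1/\cosh4$. Thus $\int_0^1|v'|\ge C^{-1}\log K$ for $s\ge s_0$. By the Cauchy–Schwarz inequality,
$$I/\chi\ge C^{-1}s^2(\log s)^2,\qquad I\ge e^{-C_2s^2},$$
for an absolute constant $C_2$.

If $N$ exceeds a suitable absolute constant, choose $s^2=(\log N)/(2C_2)$. Then $NI\ge\sqrt N$, and (A5) yields
$$V(\mathcal D)\ge C^{-1}m\log N\,(\log\log N)^2.$$
For the remaining bounded values of $N$, the choice $s=s_0$ gives $V(\mathcal D)\ge m/C$. This proves (i).

*(c) Proof of (ii).* Take $p=\phi$ and $h(\theta)=\sin(\omega\theta)$. Then $f=\phi_2$ and $u(y)=e^{-\omega^2/4}\sin(\omega y/2)$, so that
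$$\chi\le e^{-\omega^2/2},\qquad I\ge\tfrac18\omega^2e^{-\omega^2/2}.$$
The nonzero scalar rules in $\mathcal D$ are $t/2+\{\log(1\pm\varepsilon u(t))\}'$. Their derivatives are $\frac12+O(\omega^2e^{-\omega^2/4})$, and lie in $[0,1]$ once $\omega$ is at least an absolute constant $\omega_0$. With $\omega^2=\max(\omega_0^2,\,2\log N)$, (A5) gives $V(\mathcal D)\ge C^{-1}mL$. □

**Proof of Theorem 3.** The noise in (1) is now $\sqrt d\,W$, where $W$ belongs to the Gaussian orthogonal ensemble with off-diagonal variance $1/d$. We use two published results.

*The local semicircle law* (Knowles & Yin, 2013, Theorem 2.2). Let $m_{sc}(\zeta)=\frac12(-\zeta+\sqrt{\zeta^2-4})$. Fix $\epsilon>0$, a unit vector $x$, and $\zeta$ with $|\operatorname{Re}\zeta|\le3$ and $d^{-1+\epsilon}\le v=\operatorname{Im}\zeta\le1$. With probability tending to one,
$$|x^T(W-\zeta)^{-1}x-m_{sc}(\zeta)|\le d^{\epsilon}\Big\{\sqrt{\frac{\operatorname{Im}m_{sc}(\zeta)}{dv}}+\frac1{dv}\Big\}. \tag{A7}$$

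*High moments* (Sinai & Soshnikov, 1998). If $k\to\infty$ and $k=o(d^{2/3})$, then
$$E\operatorname{tr}(W/2)^{2k}=(1+o(1))\,\pi^{-1/2}\,d\,k^{-3/2}. \tag{A8}$$

Put $\eta=c_0d^{-1/2}$, $\tau=2-\eta$ and $\lambda=1-\sqrt\eta$. Limits are taken as $d\to\infty$ with $c_0$ fixed, and in steps (a) and (b) the constants $C$ do not depend on $c_0$.

Let $\theta=\lambda\sqrt d\,xx^T$ for a unit vector $x$, and let $X=y/\sqrt d=W+\lambda xx^T$. Write the soft threshold function at level $\tau$ as $s=s_++s_-$, with $s_+(e)=(e-\tau)_+$ and $s_-(e)=\min(e+\tau,0)$. Then $S_t(y)=\sqrt d\,s(X)$. The gain of $S_t$ over the zero estimator is
$$g=\|\theta\|^2-R(S_t,\theta)=\lambda d\,E\,x^Ts(X)x-\tfrac d2E\operatorname{tr}s(X)^2. \tag{A9}$$
By rotation invariance it does not depend on $x$.

*(a) The signal term.* Let $\mu$ be the spectral measure of $X$ at $x$. Its Stieltjes transform is $G/(1+\lambda G)$, where $G(\zeta)=x^T(W-\zeta)^{-1}x$. For fixed $w$ in the upper half plane, (A7) gives
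$$G(2+\eta w)=-1+\sqrt{\eta w}+o_P(\sqrt\eta).$$
Indeed, the error in (A7) is $O(d^{\epsilon-3/8})$, while $\sqrt\eta$ is of order $d^{-1/4}$.

Let $\nu_d$ be $\eta^{-1/2}$ times the image of $\mu$ under $e\mapsto(e-2)/\eta$. Then
$$\int\frac{\nu_d(dr)}{r-w}=\frac{\sqrt\eta\,G(2+\eta w)}{1+\lambda G(2+\eta w)}\longrightarrow-\frac1{1+\sqrt w}\quad\text{in probability.}$$
By Stieltjes inversion, $\nu_d$ converges vaguely in probability to the measure with density $\sqrt{|r|}/\{\pi(1+|r|)\}$ on $r<0$. Fatou's lemma gives
$$E\,x^Ts_+(X)x=\eta^{3/2}E\int(r+1)_+\,\nu_d(dr)\ge(c_1-o(1))\eta^{3/2}, \tag{A10}$$
where $c_1=\pi^{-1}\int_0^1(1-r)\sqrt r\,(1+r)^{-1}dr>0$.

*(b) The remaining terms.* Let $k=\lceil1/\eta\rceil$. For $|e|=\tau+\eta r$ with $r\ge0$,
$$(e/2)^{2k}\ge(1-\eta/2)^{2k}(1+\eta r/2)^{2k}\ge C^{-1}(1+r/2)^2.$$
Therefore (A8) yields
$$E\operatorname{tr}|s(W)|^j\le Cd\,\eta^{3/2+j},\qquad j=1,2. \tag{A11}$$

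Since $s_-$ is nondecreasing, the trace of its primitive is a convex matrix function. Its derivative along $W+\lambda xx^T$, namely $x^Ts_-(W+\lambda xx^T)x$, is thus nondecreasing in $\lambda$. By rotation invariance and (A11),
$$E\,x^Ts_-(X)x\ge d^{-1}E\operatorname{tr}s_-(W)\ge-C\eta^{5/2}. \tag{A12}$$

Let $e_1$ be the largest eigenvalue of $X$. Interlacing gives
$$\operatorname{tr}s(X)^2\le\operatorname{tr}s(W)^2+(e_1-\tau)_+^2.$$
To bound $e_1$, let $\xi\sim N(0,I_d)$. On the unit sphere, the increments of $b^TWb$ have variance at most that of the increments of $2\xi^Tb/\sqrt d$. The Sudakov–Fernique inequality gives
$$Ee_1\le E\max_{\|b\|=1}\Big\{\frac{2\xi^Tb}{\sqrt d}+(x^Tb)^2\Big\}\le E\Big\{\frac{2|\xi^Tx|}{\sqrt d}+1+\frac{\|\xi\|^2}d\Big\}\le2+\frac2{\sqrt d}.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}e_1\le2/d$. Hence $dE(e_1-\tau)_+^2=O(1)$.

Inserting these bounds and (A10)–(A12) in (A9), and using $d\eta^2=c_0^2$, we obtain
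$$g\ge d\eta^{3/2}\{c_1-Cc_0^2-o(1)\}.$$
Fix $c_0$ with $Cc_0^2\le c_1/2$. Then $g\ge g_0:=C^{-1}d^{1/4}$ for large $d$.

*(c) A Bayes bound.* Let $\Pi$ be the law of $\theta$ when $x$ is uniform on the sphere. Let $\Lambda(y)$ be the likelihood ratio of the $\Pi$-mixture against $\theta=0$. For independent $\theta,\theta'\sim\Pi$, put $Q=\langle\theta,\theta'\rangle=\frac12\lambda^2d\,(x^Tx')^2$.

The moments of $d(x^Tx')^2$ are at most those of a $\chi^2_1$ variable. Therefore
$$E_0\|\nabla\Lambda\|^2=E\,Qe^Q\le\tfrac12\lambda^2(1-\lambda^2)^{-3/2}\le\eta^{-3/4}=:B.$$

Take the prior that draws $\theta$ from $\Pi$ with probability $p\le\frac12$, and sets $\theta=0$ otherwise. The Bayes estimator improves on the zero estimator by
$$E\|E(\theta\mid y)\|^2=E_0\frac{p^2\|\nabla\Lambda\|^2}{1-p+p\Lambda}\le2p^2B.$$
On average, the better of $0$ and $S_t$ improves on zero by at least $pg_0$. With $p=g_0/(4B)$, which tends to zero, we conclude that
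$$V(\{0,S_t\})\ge pg_0-2p^2B=\frac{g_0^2}{8B}\ge C^{-1}d^{1/8}.$$
The prior is supported on matrices of rank at most one, and $n$ is of order $d^2$. □

**Proof of Corollary 1.** The scalar linear rule with factor $b\in[0,1]$ has risk $b^2+(1-b)^2\theta^2$. Rounding $b$ up to a multiple of $1/n$ increases this risk by at most $2/n$, for every $\theta$.

The risk $\rho_S(\lambda,\theta)$ of soft thresholding satisfies
$$-\frac{\partial\rho_S}{\partial\lambda}=2E\big[(\operatorname{sgn}(y)z-\lambda)1\{|y|>\lambda\}\big]\le2E(|z|-\lambda)_+.$$
For $\lambda'\le\lambda$ it follows that
$$\rho_S(\lambda',\theta)-\rho_S(\lambda,\theta)\le\min\{2(\lambda-\lambda'),\ E(|z|-\lambda')_+^2\}.$$
Rounding a threshold down to the grid $\{0,1/n,\ldots,n\}$ therefore also costs at most $2/n$. Over all coordinates, rounding costs at most $2$.

In each of the four families the factor or threshold is monotone in $t_i$, on each of at most two intervals. The rounded scalar rule is thus a step function of $t_i$, with at most $Cn^2$ jump points $T_l$. The rounded estimator is determined by the signs of
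$$\log c-\alpha\log i-\log T_l.$$
These are at most $Cn^3$ affine functions of $(\log c,\alpha)$, and they have at most $Cn^6$ sign patterns in the plane. Hence there are $M\le Cn^6$ rounded estimators in all.

Apply Theorem 1 to them, with equal weights and $L=2+\log n$. Dividing by $n$ gives (6). □
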